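\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{url}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\f}{\varphi}
\newcommand{\pl}[1]{\left(#1\right)_{+}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\Lip}[1]{\nrm{#1}_{\mathrm{Lip},w}}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}

\title{A Short Proof of Kontorovich's\\ Linear Programming Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kontorovich's
$\Phi$-$\Psi$ inequality in its full weighted form. A function that is
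$1$-Lipschitz in the Hamming metric with weights $w$ splits into a
function with values in $[0,w_1]$ and a $1$-Lipschitz function that
ignores the first coordinate. The recursion defining $\Psi$ can be read
off from this splitting. The known concentration bounds for dependent
random variables follow.
\end{abstract}

\section{Introduction}
\subsection{Background}

The $\Phi$-$\Psi$ inequality bounds the pairing of a signed measure
$\kappa$ with a Hamming-Lipschitz function in terms of the successive
marginals of $\kappa$. Kontorovich and Ramanan
\cite[Theorem 4.1]{kontram} proved it for the unweighted metric, by
studying the extreme points of auxiliary polytopes, and used it to
control martingale differences. Kontorovich \cite{kont06} extended it to
weighted metrics with a much simpler argument. That argument has two
inductions: one decomposes $\Psi$ over the sections obtained by fixing
the last coordinate, and the other proves a strengthened inequality
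section by section. The weighted inequality also appears in
\cite{kont07,kont13}. We have not consulted the full texts of those two
works, and take \cite{kont06}, the simplest complete proof known to us,
as the point of comparison.

Two other arguments apply when $\kappa$ has total mass zero. First, the
inequality then follows from Goldstein's maximal coupling
\cite{goldstein}, which attains the total variation distance for all
tails of two random sequences at once; the work lies in constructing
that coupling. See \cite{cckr,paulin,kontrag} for the coupling approach
to concentration. Second, De Palma and Rouz\'e
\cite[Lemmas 4 and 5]{depalma} prove a quantum analogue by averaging out
one coordinate at a time. Their argument is short, but for classical
measures it gives the unweighted bound with $2\Psi$ in place of $\Psi$.

In this paper we prove the main result of \cite{kont06} (Theorem 2.2
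there), together with its strengthened form (Theorem 2.5 there), by one
short induction that uses no sections, auxiliary lemma, coupling or
duality. Like \cite{depalma}, we remove one coordinate at a time, but we
do so with a truncated maximum, which loses no constant. The same
truncated maximum occurs in \cite{kont06} as a scalar shift, written out
in the case $n=1$, and the use of maxima to build Lipschitz functions
goes back to McShane \cite{mcshane}. Our contribution is to take this
maximum over the first coordinate alone, and to observe that the result
is a test function of the same kind in one dimension fewer.
Section~\ref{sec:apps} derives the concentration bounds for
completeness; these are known.

\subsection{Notational conventions}

The alphabet $\X$ is finite and nonempty, and $\X^0$ consists of the
empty word. We write $xy$ for the concatenation of the words $x$ and
$y$. For any sequence, $x_i^j$ stands for $(x_i,\ldots,x_j)$, which is
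empty if $i>j$. We put $\pl{z}=\max\{z,0\}$ and $\RR_+=(0,\infty)$.

\section{Linear programming inequality}

The following definitions are those of \cite{kont06}. Let $n\geq0$ and
$w\in\RR_+^n$.
\begin{enumerate}
\item $K_n$ is the space of real functions on $\X^n$, with
$\iprod{\kappa}{\f}=\sum_{x\in\X^n}\kappa(x)\f(x)$. We identify $K_0$
with $\RR$.

\item The \emph{weighted Hamming metric} is
$d_w(x,y)=\sum_{i:\,x_i\neq y_i}w_i$. We write $\Lip{\f}$ for the least
$c\geq0$ such that $|\f(x)-\f(y)|\leq c\,d_w(x,y)$ for all $x,y$.

\item For $v\geq0$, the class of test functions is
\[
\Phi_{w,n}^{+v}=\Big\{\f\in K_n:\ \Lip{\f}\leq1,\quad
0\leq\f\leq v+\sum_{i=1}^n w_i\Big\},
\]
and $\Phi_{w,n}=\Phi_{w,n}^{+0}$.

\item For $n\geq1$, the \emph{marginal projection} of $\kappa\in K_n$ is
the function $\kappa'\in K_{n-1}$ given by
$\kappa'(y)=\sum_{a\in\X}\kappa(ay)$.

\item The functional $\Psi_{w,n}$ vanishes for $n=0$, and for $n\geq1$
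it satisfies
\begin{equation}\label{eq:psi}
\Psi_{w,n}(\kappa)=w_1\sum_{x\in\X^n}\pl{\kappa(x)}
+\Psi_{w_2^n,n-1}(\kappa').
\end{equation}

\item The two norms to be compared are
\[
\nrm{\kappa}_{\Phi,w}=\sup_{\f\in\Phi_{w,n}}|\iprod{\kappa}{\f}|,
\qquad
\nrm{\kappa}_{\Psi,w}=\max\{\Psi_{w,n}(\kappa),\Psi_{w,n}(-\kappa)\}.
\]
\end{enumerate}

Our goal is the following inequality.

\begin{thm}[{\cite[Theorem 2.2]{kont06}}]\label{thm:main}
If $w\in\RR_+^n$ and $\kappa\in K_n$, then
\[
\nrm{\kappa}_{\Phi,w}\leq\nrm{\kappa}_{\Psi,w}.
\]
\end{thm}

To obtain it, apply the next statement to $\kappa$ and to $-\kappa$,
with $v=0$.

\begin{thm}[{\cite[Theorem 2.5]{kont06}}]\label{thm:phipsi}
Let $n\geq0$, $w\in\RR_+^n$, $v\geq0$ and $\kappa\in K_n$. Then every
$\f\in\Phi_{w,n}^{+v}$ satisfies
\begin{equation}\label{eq:claim}
\iprod{\kappa}{\f}\leq\Psi_{w,n}(\kappa)
+v\Big(\sum_{x\in\X^n}\kappa(x)\Big)_+.
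\end{equation}
\end{thm}

\begin{proof}
For $n=0$ the claim is that $\kappa\f\leq v\pl{\kappa}$ when
$0\leq\f\leq v$, which is clear. Let $n\geq1$, assume the claim for
$n-1$, and put
\begin{equation}\label{eq:g}
g(y)=\Big(\max_{b\in\X}\f(by)-w_1\Big)_+,\qquad y\in\X^{n-1}.
\end{equation}
Thus $g$ is the maximum of the zero function and the functions
$y\mapsto\f(by)-w_1$, $b\in\X$. Each of these is $1$-Lipschitz and at
most $v+\sum_{i=2}^n w_i$, so $g\in\Phi_{w_2^n,n-1}^{+v}$.

For any $a\in\X$, each of them is also at most $\f(ay)$ at the point
$y$, because $\f$ is nonnegative and $1$-Lipschitz. Since one of them
equals $\f(ay)-w_1$, we have
\begin{equation}\label{eq:sandwich}
0\leq\f(ay)-g(y)\leq w_1.
\end{equation}
Consequently,
\[
\iprod{\kappa}{\f}
=\sum_{a,y}\kappa(ay)\big[\f(ay)-g(y)\big]+\iprod{\kappa'}{g}
\leq w_1\sum_{x\in\X^n}\pl{\kappa(x)}+\iprod{\kappa'}{g}.
\]
Apply the inductive hypothesis to $\iprod{\kappa'}{g}$. As $\kappa'$ and
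$\kappa$ have the same sum, (\ref{eq:psi}) gives (\ref{eq:claim}).
\end{proof}

\begin{rem}
The induction removes the first coordinate, just as (\ref{eq:psi}) does.
The induction in \cite{kont06} removes the last one, and therefore needs
a second recursion for $\Psi$ \cite[Lemma 2.4]{kont06}. It also needs
the parameter $v$, because a section of a function in $\Phi_{w,n}$ is
only guaranteed to lie in $\Phi_{w_1^{n-1},n-1}^{+w_n}$. Here $v$ never
changes, and a reader who wants only Theorem~\ref{thm:main} may set
$v=0$ throughout.
\end{rem}

\begin{rem}
The proof explains the form of the bound. Iterating (\ref{eq:g}) and
(\ref{eq:sandwich}) writes each $\f\in\Phi_{w,n}^{+v}$, independently of
$\kappa$, as
\[
\f(x)=h_1(x_1^n)+h_2(x_2^n)+\cdots+h_n(x_n)+c,
\qquad 0\leq h_i\leq w_i,\quad 0\leq c\leq v.
\]
The right side of (\ref{eq:claim}) is exactly the maximum of
$\iprod{\kappa}{\cdot}$ over all sums of this form. To attain it, take
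$h_i=w_i$ where the marginal of $\kappa$ on the coordinates
$i,\ldots,n$ is positive and $h_i=0$ elsewhere, and take $c=v$ if
$\kappa$ has positive sum and $c=0$ otherwise.
\end{rem}

\section{Applications to concentration of measure}
\label{sec:apps}

Let $X=(X_1,\ldots,X_n)$ have an arbitrary law $\PP$ on $\X^n$, where
$n\geq1$. We condition only on events of positive probability, and
maxima over conditioning words are restricted accordingly. For
$f\in K_n$, $y\in\X^{i-1}$ and $z\in\X$, the $i$th \emph{martingale
difference} is
\[
V_i(f;yz)=\E[f(X)\mid X_1^i=yz]-\E[f(X)\mid X_1^{i-1}=y],
\]
and we set $\bar V_i(f)=\max_{y,z}|V_i(f;yz)|$. We use the
Azuma--Hoeffding inequality \cite{azuma,hoeffding} in the following form
(see \cite[Theorem 4.1]{kontrag}): if $c_1,\ldots,c_n>0$ and
$|V_i(f;yz)-V_i(f;yz')|\leq c_i$ for all $i,y,z,z'$, then for $t>0$,
\begin{equation}\label{eq:azuma}
\PP\{|f-\E f|>t\}\leq2\exp\Big(-\frac{2t^2}{\sum_{i=1}^n c_i^2}\Big).
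\end{equation}

The total variation distance between probability measures $\mu$ and
$\nu$ on a finite set is $\TV{\mu-\nu}=\sum_x\pl{\mu(x)-\nu(x)}$. With
$\calL$ denoting a conditional law, the \emph{$\eta$-mixing
coefficients} of \cite{kontram} are
\[
\bar\eta_{ij}=\max_{y\in\X^{i-1}}\max_{z,z'\in\X}
\TV{\calL(X_j^n\mid X_1^i=yz)-\calL(X_j^n\mid X_1^i=yz')},
\qquad 1\leq i<j\leq n.
\]
The $n\times n$ matrix $\Delta_n$ has these entries above the diagonal,
ones on it, and zeros below it. The martingale difference bound of
\cite[Theorem 3.1]{kont06} is the last assertion of the next theorem.

\begin{thm}\label{thm:mart}
Let $w\in\RR_+^n$ and $f\in K_n$. For all $i,y,z,z'$ as above,
\begin{equation}\label{eq:range}
|V_i(f;yz)-V_i(f;yz')|\leq\Lip{f}(\Delta_n w)_i.
\end{equation}
In particular,
\[
\sum_{i=1}^n\bar V_i(f)^2\leq\Lip{f}^2\nrm{\Delta_n w}_2^2.
\]
\end{thm}

\begin{rem}
Bounding the range of the martingale difference, as in
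(\ref{eq:range}), gains a factor of $4$ in the exponent over
\cite[Corollary 3.3]{kont06}. This improvement was obtained by coupling
in \cite[Theorem 1]{cckr} and \cite[Section 5.2]{kontrag}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:mart}]
The claim is trivial for constant $f$, so by scaling we may take
$\Lip{f}=1$. Define $\kappa,\f\in K_{n-i+1}$ by
\[
\kappa=\calL(X_i^n\mid X_1^i=yz)-\calL(X_i^n\mid X_1^i=yz'),
\qquad
\f(x)=f(yx)-\min_{u\in\X^{n-i+1}}f(yu).
\]
Then $\f\in\Phi_{w_i^n,n-i+1}$, and $\kappa$ sums to zero. Projecting
$\kappa$ a total of $j-i$ times gives the difference of the two
conditional laws of $X_j^n$. The positive part of that difference sums
to at most $1$ if $j=i$, and to at most $\bar\eta_{ij}$ if $j>i$. Hence
Theorem~\ref{thm:phipsi} and (\ref{eq:psi}) give
\[
V_i(f;yz)-V_i(f;yz')=\iprod{\kappa}{\f}
\leq\Psi_{w_i^n,n-i+1}(\kappa)
\leq w_i+\sum_{j>i}\bar\eta_{ij}w_j=(\Delta_n w)_i.
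\]
Exchanging $z$ and $z'$ completes the proof of (\ref{eq:range}). When
$z'$ is drawn from $\calL(X_i\mid X_1^{i-1}=y)$, the mean of
$V_i(f;yz')$ is zero. Averaging over $z'$ therefore gives
$\bar V_i(f)\leq(\Delta_n w)_i$ for each $i$, and the last assertion
follows.
\end{proof}

\begin{cor}
If $w\in\RR_+^n$, $f\in K_n$ is nonconstant and $t>0$, then
\[
\PP\{|f-\E f|>t\}
\leq2\exp\left(-\frac{2t^2}{\Lip{f}^2\nrm{w}_2^2\nrm{\Delta_n}_2^2}\right),
\]
where $\nrm{\Delta_n}_2$ denotes the spectral norm.
\end{cor}

\begin{proof}
By (\ref{eq:range}), we may take $c_i=\Lip{f}(\Delta_n w)_i$ in
(\ref{eq:azuma}). These numbers satisfy
$\sum_i c_i^2\leq\Lip{f}^2\nrm{w}_2^2\nrm{\Delta_n}_2^2$.
\end{proof}

\end{document}
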